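\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\hk}[1]{\|#1\|_{\mathrm{Hk}}}

\begin{document}
\title{The Trade-Off Between Regulation and Fault Estimation in Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fault-tolerant controller for a quantum system should keep the plant variables small and estimate the fault accurately. This note shows that the two goals limit each other in every plant. Consider a scalar fault of amplitude at most $\alpha$ and rate at most $\beta$, and let $\sigma^2$ bound the closed-loop variance of the observable through which it acts. We determine the least worst-case mean square estimation error over all linear plants and linear controllers. When $\sigma\alpha^2\geq2\kappa\beta$ it equals $\kappa\beta/\sigma$, where $\kappa$ is the best constant in an inequality for Hankel operators and $1.758<\kappa\leq16/9$. No nonlinear, adaptive or coherent scheme reduces the error below $9/16$ of the linear optimum. For a stationary Gaussian fault we find the exact optimal time-averaged error over all such schemes, with an explicit formula in the Ornstein--Uhlenbeck case. For slowly relaxing Ornstein--Uhlenbeck faults, this limit is strictly larger than any that the quantum Cram\'er--Rao bound can give from $\sigma$ alone. Passive plants with one homodyne detector approach both optima.
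\end{abstract}

\textbf{Index Terms---} Linear quantum stochastic system, fault-tolerant control, performance limitation, Hankel operator.

\section{Introduction}
Drifting voltages and fields act on a quantum device as unknown classical inputs. Filtering \cite{GDP} and coherent $H^\infty$ control \cite{Liu} have been developed for quantum systems with faults. Wang and Dong \cite{WD} considered linear quantum stochastic systems \cite{JNP} with a fault of bounded amplitude and rate. Their design returns one matrix with two diagonal blocks: $Y_1$ bounds the second moments of the plant, and $Y_2$ bounds those of the estimation error. They seek $\mathrm{Tr}(Y_2)\leq\gamma$ with $\gamma$ near zero, and leave the optimization of $\gamma$ open. Here we show that $Y_1$ and $Y_2$ obey an uncertainty relation that does not involve the plant dynamics, and we find its sharp form.

Several limits on quantum estimation are known. Yamamoto and Hara \cite{YH} studied the estimation of plant variables under imperfect detection. For a classical signal, the standard tool is the waveform Cram\'er--Rao bound of Tsang, Wiseman and Caves \cite{TWC}, which also yields Heisenberg scaling laws for a fluctuating optical phase \cite{BHW}. Roda-Salichs, Ko{\l}ody\'nski and Calsamiglia \cite{RKC} recently bounded the tracking error of arbitrary strategies when the probe has noise that cannot be corrected. Their hypothesis excludes lossless plants. The closest result to ours is due to Chu, Koppenh\"ofer and Clerk \cite{CKC}. They bound the error in terms of the variance of the coupling observable, for unbiased, noncausal, linear estimation of a weak band-limited signal.

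A controller needs a causal estimate, and it needs one at all times. Each estimate is then a classical record, which must commute with the later values of the coupling observable. A bound that treats one estimation time in isolation does not use this constraint. We show that the constraint leads to a Hankel norm. For scalar faults this gives three results. Theorem \ref{th:lin} is the exact trade-off for linear closed loops and the fault class of \cite{WD}, with the plant as well as the controller optimized. Theorem \ref{th:all} shows that arbitrary closed loops gain at most a factor $16/9$. Theorem \ref{th:gauss} is the exact trade-off for arbitrary closed loops, stationary Gaussian faults and time-averaged error. For an Ornstein--Uhlenbeck fault with diffusion coefficient $\nu$ and vanishing relaxation rate, the optimal error is $1.373\,(\nu/\sigma)^{2/3}$. No single-time bound in terms of $\sigma$ can exceed $1.191\,(\nu/\sigma)^{2/3}$.

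Some ingredients come from earlier work. Lemma \ref{lem:resp} is the Kubo formula, and Lemma \ref{lem:hankel} is a nonstationary, causal counterpart of the imprecision--backaction inequality \cite{Clerk}. The mixed $H^2$ and $H^1$ cost in Theorem \ref{th:gauss}, and the factorization in Lemma \ref{lem:real}, appear in the classical theory of linear coding of Johannesson \emph{et al.} \cite{JRBG}. Lemma \ref{lem:dual} follows Donoho's method of the hardest one-dimensional subproblem \cite{Donoho}. The division of Fisher information between record and sensor, used in Theorem \ref{th:all}, is studied in \cite{HC} for other purposes.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:model} defines the closed loops and the problem. Section \ref{sec:main} proves the trade-offs. Section \ref{sec:syn} constructs the plants that approach them and discusses two examples, one of them from \cite{WD}. Section \ref{sec:con} concludes.

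\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $\mathcal R_j$ be the space of stable real rational functions of relative degree at least $j$. The impulse responses of $H$ and $K$ are $h$ and $k$. We write $\|H\|_p^p=\int|H(i\omega)|^p\,d\omega/2\pi$ and $t_+=\max\{t,0\}$.

For a bounded continuous $\phi:[0,\infty)\to\mathbb R$, the Hankel norm is
\begin{equation}\label{eq:hk}
\hk{\phi}=\sup\Big|\int_0^\infty\phi(t)\,(k_1*k_2)(t)\,dt\Big|\in[0,\infty],
\end{equation}
where $k_1,k_2\in L^1\cap L^2[0,\infty)$ have unit $L^2$ norm. It is the norm of the operator with kernel $\phi(s+t)$, so real and complex $k_j$ give the same value. For $a>0$ we have $\hk{\phi(\cdot+a)}\leq\hk\phi$ and $\hk{\phi(\cdot/a)}=a\hk\phi$. Define
\begin{equation}\label{eq:kappa}
\kappa=\sup\frac{\phi(0)^2}{2\hk\phi},
\end{equation}
where the supremum is over bounded $1$-Lipschitz $\phi$ with $\phi(0)\neq0$. For a set $\Phi$ of functions and $\sigma>0$, put
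\begin{equation}\label{eq:G}
G(\Phi,\sigma)=\sup_{\phi\in\Phi}\frac{\phi(0)^2}{1+\sigma^2\hk\phi^2}.
\end{equation}

We use the Riesz factorization \cite{Garnett} in the following form. If an integrable $\eta$ vanishes on $(-\infty,0)$ and has an integrable Fourier transform $\hat\eta$, then $\eta=k_1*k_2$ with $k_j\in L^2[0,\infty)$ and $\|k_1\|_{L^2}\|k_2\|_{L^2}=\int|\hat\eta|\,d\omega/2\pi$.

\subsection{Linear quantum stochastic systems}
As in \cite{JNP}, \cite{WD}, the plant variables $x=[q_1,p_1,\ldots,q_n,p_n]^T$ satisfy $[x,x^T]=2i\Theta$, with $\Theta=I_n\otimes J$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Vacuum quadratures have unit variance. The system $dx=Ax\,dt+B\,dw$, $dy=Cx\,dt+D\,dw$ is physically realizable when
\begin{gather}
A\Theta+\Theta A^T+B\Theta_wB^T=0,\nonumber\\
B\Theta_wD^T=-\Theta C^T,\qquad D\Theta_wD^T=\Theta_y,\label{eq:pr}
\end{gather}
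where $\Theta_w$ and $\Theta_y$ are the commutation matrices of the fields.

\section{Model Description and Problem Formulation}\label{sec:model}
The faulty plant of \cite{WD}, with control $u$ and vacuum noises $w$ and $v$, is
\begin{align}
dx&=Ax\,dt+B_w\,dw+B_u(u\,dt+dv)+B_ff\,dt,\nonumber\\
dy&=Cx\,dt+D\,dw.\label{eq:plant}
\end{align}
We take $f$ to be scalar. Define the \emph{coupling observable}
\begin{equation}
\zeta=B_f^T\Theta x .
\end{equation}
Since $i[\frac12f\zeta,x]=B_ff$, the fault adds $\frac12f(t)\zeta$ to the Hamiltonian. Our lower bounds use only this fact and the classical nature of the estimate. We therefore describe the plant, controller, fields and memory together as one system.

\begin{definition}\label{def:loop}
A \emph{closed loop} consists of a unit vector $\psi$ in a separable Hilbert space, a self-adjoint operator $\zeta$, unitary propagators $U_f(t,s)$ for every continuous fault $f$, and an increasing family of commutative von Neumann algebras $\mathcal Y_t$, called the \emph{record}. With $\psi_f(t)=U_f(t,0)\psi$, we require the following.
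\begin{enumerate}
\item $U_f(t,s)$ depends only on $f|_{[s,t]}$. For each $T$, the vectors $\psi_f(T)$ and $U_f(T,s)\zeta\psi_f(s)$ are continuous in $(f,s)\in C[0,T]\times[0,T]$. The derivative of $\psi_f(T)$ with respect to $f$, in the direction $\chi$, is
\begin{equation}\label{eq:duhamel}
\partial_\chi\psi_f(T)=-\frac i2\int_0^T\chi(s)U_f(T,s)\zeta\psi_f(s)\,ds .
\end{equation}
\item $\mathcal Y_t$ commutes with $\zeta$, and with $U_f(T,s)$ whenever $t\leq s\leq T$. The estimate $\hat f(t)$ is a self-adjoint operator affiliated with $\mathcal Y_t$, measurable in $t$.
\end{enumerate}
\end{definition}

Equation \eqref{eq:duhamel} is Duhamel's formula for the Hamiltonian $\frac12f\zeta$. The second condition is the nondemolition property \cite{BvHJ}: a record can steer the later evolution but is not changed by it. Mixed states, losses and randomization are included by purification. The definition allows nonlinear plants, non-Gaussian states, adaptive measurements and coherent feedback.

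In the state $\psi_f(t)$, let $m_f(t)$ and $V_f(t)$ be the mean and variance of $\hat f(t)$, and let $\sigma_f(t)^2$ be the variance of $\zeta$. The mean square error is
\[
e_f(t)=(m_f(t)-f(t))^2+V_f(t).
\]
A closed loop is \emph{linear} if $m_f(t)$ is affine in $f$ and $V_f(t)$ is finite and independent of $f$. A physically realizable plant \eqref{eq:plant} with finite initial second moments and a linear controller, either coherent or based on homodyne detection, is a linear closed loop. Indeed, the fault then multiplies the nominal evolution by a displacement operator and a phase.

Let $\mathcal F$ be the set of $\beta$-Lipschitz functions on $[0,\infty)$ with $|f|\leq\alpha$, where $\alpha,\beta>0$. This is the fault class of \cite{WD}.

\begin{definition}
A closed loop \emph{achieves} $(\gamma,\sigma)$ if
\[
\limsup_{t\to\infty}\sup_{f\in\mathcal F}e_f(t)\leq\gamma,\qquad
\limsup_{t\to\infty}\sup_{f\in\mathcal F}\sigma_f(t)\leq\sigma .
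\]
\end{definition}

\textbf{Problem 1}: Given $\sigma>0$, find the infimum of $\gamma$ over the closed loops that achieve $(\gamma,\sigma)$.

For a vector fault, lower bounds for Problem 1 apply to each component, since the other components may be zero.

\section{Main results}\label{sec:main}
We first prove four lemmas. The achievability statements also use Lemma \ref{lem:real} of Section \ref{sec:syn}, whose proof is independent of this section.

\begin{lemma}\label{lem:kappa}
Let $\mu=1.87510\ldots$ be the least positive root of $\cos\mu\cosh\mu=-1$. Then $1.758<\mu^2/2\leq\kappa\leq16/9$.
\end{lemma}
\begin{IEEEproof}
For $\phi=(1-t)_+$ the Hankel operator is compact and self-adjoint. An eigenfunction with eigenvalue $\ell\neq0$ is supported in $[0,1]$ and satisfies
\[
\ell k(s)=\int_0^{1-s}(1-s-t)k(t)\,dt .
\]
Hence $\ell k''(s)=k(1-s)$, so $\ell^2k''''=k$ and $k(1)=k'(1)=k''(0)=k'''(0)=0$. This boundary value problem has a nonzero solution only if $z=|\ell|^{-1/2}$ satisfies $\cos z\cosh z=-1$. Thus $\hk\phi\leq\mu^{-2}$, which gives the lower bound.

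The ratio in \eqref{eq:kappa} is unchanged by $\phi\mapsto\pm a\phi(\cdot/a)$. For the upper bound we may therefore assume $\phi(0)=4/3$, so that $\phi(t)\geq4/3-t$. The function $k=(1-t)_+$ has $\|k\|_{L^2}^2=1/3$, $\int k*k=1/4$ and $\int t\,(k*k)=1/6$. Hence $\hk\phi/3\geq1/3-1/6$, and the ratio is at most $16/9$.
\end{IEEEproof}

Regard the Hilbert space as a real space with inner product $(a,b)=\mathrm{Re}\langle a|b\rangle$. For fixed $f$ and $T$, and $0\leq s\leq T$, define
\begin{equation}\label{eq:xi}
\xi_s=-iU_f(T,s)\big(\zeta-\langle\psi_f(s)|\zeta\psi_f(s)\rangle\big)\psi_f(s).
\end{equation}
Then $\|\xi_s\|=\sigma_f(s)$.

\begin{lemma}\label{lem:resp}
Let $t\leq T$, and let $Y$ be self-adjoint and affiliated with $\mathcal Y_t$. Suppose that $\|Y\psi_{f+\theta\chi}(T)\|$ is bounded for $\theta$ near $0$. Then $(Y\psi_f(T),\xi_s)=0$ for $t\leq s\leq T$, and the mean of $Y$ satisfies
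\begin{equation}\label{eq:kubo}
\partial_\chi\langle Y\rangle_f=\int_0^t\chi(s)\,(Y\psi_f(T),\xi_s)\,ds .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The law of $Y$ is the same in the states $\psi_f(t)$ and $\psi_f(T)$. If $Y$ is bounded and $s\geq t$, then
\[
\langle Y\psi_f(T)|U_f(T,s)\zeta\psi_f(s)\rangle=\langle Y\psi_f(s)|\zeta\psi_f(s)\rangle,
\]
which is real because $Y$ commutes with $\zeta$. The mean of $Y$ is also real, so $(Y\psi_f(T),\xi_s)=0$. Truncation extends this to unbounded $Y$.

Write $\psi_\theta=\psi_{f+\theta\chi}(T)$. The mean of $Y$ changes by $(Y\psi_\theta+Y\psi_0,\psi_\theta-\psi_0)$. Since $Y\psi_\theta$ is bounded and $\psi_\theta\to\psi_0$, we have $Y\psi_\theta\to Y\psi_0$ weakly. The derivative is therefore $2(Y\psi_0,\partial_\chi\psi_f(T))$, and \eqref{eq:duhamel} gives \eqref{eq:kubo}.
\end{IEEEproof}

The next lemma is the source of the trade-off. For a function $\phi$ on $[0,\infty)$, write $\phi_t(s)=\phi((t-s)_+)$.

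\begin{lemma}\label{lem:hankel}
Suppose that the closed loop is linear or that its estimates are bounded. Let $\phi$ be bounded and continuous with $\hk\phi<\infty$, and let $V_f$ be integrable on $[T_0,T]$. Then
\[
\Big|\int_{T_0}^T\partial_{\phi_t}m_f(t)\,dt\Big|\leq\hk\phi\Big(\int_{T_0}^TV_f\,dt\int_0^T\sigma_f^2\,dt\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
Put $a_t=(\hat f(t)-m_f(t))\psi_f(T)$ for $t\in[T_0,T]$, so that $\|a_t\|^2=V_f(t)$. Extend $a$ and $\xi$ by zero, and define
\[
\eta(r)=\int(a_t,\xi_{t-r})\,dt .
\]
By Lemma \ref{lem:resp}, $\eta$ vanishes for $r<0$, and the integral to be bounded equals $\int_0^\infty\phi\eta$. The function $\eta$ is continuous and compactly supported. Its Fourier transform is the inner product of the transforms of $a$ and $\xi$ in the complexified space. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int|\hat\eta|\,\frac{d\omega}{2\pi}\leq\|a\|_{L^2}\|\xi\|_{L^2}.
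\]
Let $\eta=k_1*k_2$ be a Riesz factorization. For $\epsilon>0$, the function $e^{-\epsilon r}\eta$ is the convolution of the functions $e^{-\epsilon r}k_j\in L^1\cap L^2$. By \eqref{eq:hk},
\[
\Big|\int_0^\infty\phi(r)e^{-\epsilon r}\eta(r)\,dr\Big|\leq\hk\phi\|a\|_{L^2}\|\xi\|_{L^2}.
\]
Now let $\epsilon\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
Let $\Phi\subset C[0,\infty)$ be convex, symmetric, uniformly bounded, and compact under locally uniform convergence. Put $\Delta(h)=\max_{\phi\in\Phi}(\phi(0)-\int h\phi)$. Then
\begin{equation}\label{eq:dual}
\inf_{H\in\mathcal R_2}\big\{\Delta(h)^2+\|H\|_1^2/\sigma^2\big\}\leq G(\Phi,\sigma).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Call the infimum $g$, and assume $g>0$. The points of $\mathbb R^2$ that dominate some pair $(\Delta(h),\|H\|_1/\sigma)$ form a convex set at distance $\sqrt g$ from the origin. Hence there are $c_1,c_2\geq0$ with $c_1^2+c_2^2=1$ and $c_1\Delta(h)+c_2\|H\|_1/\sigma\geq\sqrt g$ for all $H$.

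The expression
\begin{equation}\label{eq:saddle}
c_1\Big(\phi(0)-\int h\phi\Big)+c_2\|H\|_1/\sigma
\end{equation}
is convex in $H$, and affine and continuous in $\phi$ on the compact convex set $\Phi$. Fan's minimax theorem \cite{Fan} therefore gives $\inf_H\max_\phi=\max_\phi\inf_H$. So there is one $\phi\in\Phi$ for which \eqref{eq:saddle} is at least $\sqrt g$ for all $H$. Taking $H=0$ gives $c_1\phi(0)\geq\sqrt g$. Scaling $H$ gives $c_1|\int h\phi|\leq c_2\|H\|_1/\sigma$.

Take $H=K_1K_2$ with $K_j\in\mathcal R_1$, so that $\|H\|_1\leq\|K_1\|_2\|K_2\|_2$. The span of $e^{-t},e^{-2t},\ldots$ is dense in $L^1\cap L^2$. It follows that $\sigma\hk\phi\leq c_2/c_1$, and hence $G(\Phi,\sigma)\geq c_1^2\phi(0)^2\geq g$.
\end{IEEEproof}

We can now solve Problem 1 for linear closed loops.

\begin{theorem}\label{th:lin}
The infimum of $\gamma$ over linear closed loops that achieve $(\gamma,\sigma)$ is
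\begin{equation}\label{eq:gstar}
\gamma_*(\sigma)=\begin{cases}
\dfrac{\kappa\beta}{\sigma},&\sigma\alpha^2\geq2\kappa\beta,\\[8pt]
\dfrac{\alpha^2}{1+\big(\sigma\alpha^2/(2\kappa\beta)\big)^2},&\sigma\alpha^2<2\kappa\beta .
\end{cases}
\end{equation}
It is approached by stable passive plants \eqref{eq:plant} with one homodyne detector and a stable time-invariant classical filter.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Fix $\gamma'>\gamma$, $\sigma'>\sigma$, and $\phi\in\mathcal F$ with $\phi(0)\geq0$ and $\hk\phi<\infty$. Choose $T_0$ so that $e_f(t)\leq\gamma'$ for all $t\geq T_0$ and $f\in\mathcal F$. The faults $\pm\phi_t$ belong to $\mathcal F$. They give the means $m_0(t)\pm d_t$, where $d_t=\partial_{\phi_t}m_0(t)$. Averaging their errors at time $t\geq T_0$ yields
\[
(\phi(0)-d_t)^2+V_0(t)\leq\gamma' .
\]
Take $T$ so large that $\int_0^T\sigma_0^2\leq\sigma'^2(T-T_0)$, and let $\bar V$ be the average of $V_0$ over $[T_0,T]$. Jensen's inequality, Lemma \ref{lem:hankel} and the Cauchy--Schwarz inequality give
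\begin{align}
\phi(0)&\leq\sqrt{\gamma'-\bar V}+\sigma'\hk\phi\sqrt{\bar V}\nonumber\\
&\leq\sqrt{\gamma'}\,\big(1+\sigma'^2\hk\phi^2\big)^{1/2}.\label{eq:cs}
\end{align}
Thus $\gamma\geq G(\mathcal F,\sigma)$.

\emph{Achievability.} Lemma \ref{lem:dual} applies to $\mathcal F$ by the Arzel\`a--Ascoli theorem. Choose a nearly optimal $H$ and realize it by Lemma \ref{lem:real}. For $f\in\mathcal F$, the function $r\mapsto f((t-r)_+)$ is again in $\mathcal F$. The bias at time $t$ is therefore at most $\Delta(h)+\alpha\int_t^\infty|h|$. So the error bound can be made arbitrarily close to $G(\mathcal F,\sigma)$.

\emph{Evaluation.} By \eqref{eq:kappa}, every $\phi\in\mathcal F$ has $\hk\phi\geq\phi(0)^2/(2\kappa\beta)$. Hence
\begin{equation}\label{eq:max}
G(\mathcal F,\sigma)\leq\max_{0<\delta\leq\alpha}\frac{\delta^2}{1+\big(\sigma\delta^2/(2\kappa\beta)\big)^2}=\gamma_*(\sigma).
\end{equation}
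Conversely, take $\phi$ nearly extremal in \eqref{eq:kappa}. A shift does not increase the Hankel norm, so we may assume that $|\phi(0)|$ is arbitrarily close to $\sup|\phi|$. For $0<\delta\leq\alpha$ and $a=\delta/\sup|\phi|$, the function $a\phi(\beta t/a)$ belongs to $\mathcal F$. These functions show that equality holds in \eqref{eq:max}.
\end{IEEEproof}

In the second case of \eqref{eq:gstar} we have $\gamma_*>\alpha^2/2$. This gives the following restriction on the two blocks in \cite{WD}.

\begin{corollary}
Consider a linear closed loop with the plant \eqref{eq:plant}. Suppose that, as $t\to\infty$ and uniformly over $\mathcal F$, the matrix $Y_1$ bounds the symmetrized second moments of $x$ and $\mathrm{Tr}(Y_2)$ bounds the fault estimation error. If $\mathrm{Tr}(Y_2)\leq\alpha^2/2$, then
\[
\mathrm{Tr}(Y_2)^2\;B_f^T\Theta Y_1\Theta^TB_f\geq\kappa^2\beta^2,
\]
and the constant $\kappa^2$ cannot be increased.
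\end{corollary}

The next theorem removes the assumption of linearity.

\begin{theorem}\label{th:all}
Every closed loop that achieves $(\gamma,\sigma)$ satisfies
\[
\gamma\geq\min\Big\{\frac{4\alpha^2}{7},\frac\beta\sigma\Big\}\geq\frac9{16}\,\gamma_*(\sigma).
\]
\end{theorem}
\begin{IEEEproof}
The second inequality follows from $\gamma_*\leq\min\{\alpha^2,\kappa\beta/\sigma\}$ and Lemma \ref{lem:kappa}. Suppose that the first fails. Choose $\gamma'>\gamma$ and $\sigma'>\sigma$ with $\gamma'<4\alpha^2/7$ and $c=\gamma'\sigma'/(2\beta)<1/2$. Choose $t_0$ so that $e_f(t)\leq\gamma'$ and $\sigma_f(t)\leq\sigma'$ for all $t\geq t_0$ and $f\in\mathcal F$.

Consider the ramp faults $\theta r$ with $|\theta|\leq1$, where $r(t)=\min\{\beta(t-t_0)_+,\alpha\}$. For $-1\leq\tau\leq3/4$, define $t_\tau\geq t_0$ by $r(t_\tau)^2=\gamma'(1+\tau)$, and put $T=t_{3/4}$. For each $\theta$, let $\psi_\theta=\psi_{\theta r}(T)$ and
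\[
d_\tau=\int_0^{t_\tau}r(s)\xi_s\,ds,
\]
where $\xi$ is given by \eqref{eq:xi} with $f=\theta r$. Let $\Pi_\tau$ be the real orthogonal projection onto the closure of $\{Y\psi_\theta:Y=Y^\dagger\in\mathcal Y_{t_\tau}\}$. Define
\[
Q(\tau)=\frac12\int_{-1}^1\|d_\tau\|^2d\theta,\quad
\mathcal I(\tau)=\frac12\int_{-1}^1\|\Pi_\tau d_\tau\|^2d\theta .
\]
These are the total information about $\theta$ and the part of it held in the record.

\emph{Step 1: only unrecorded information makes $Q$ grow.} For $\epsilon>0$, the increment $d_{\tau+\epsilon}-d_\tau$ has norm at most $c\epsilon$. By Lemma \ref{lem:resp} it is orthogonal to the range of $\Pi_\tau$. Hence
\[
\|d_{\tau+\epsilon}\|^2\leq\|d_\tau\|^2+2c\epsilon\|d_\tau-\Pi_\tau d_\tau\|+c^2\epsilon^2 .
\]
The function $Q$ is Lipschitz, and $d_{-1}=0$. Averaging over $\theta$ gives
\begin{equation}\label{eq:ode}
Q(0)<\tfrac14,\qquad Q'\leq\sqrt{Q-\mathcal I}\quad\text{a.e.}
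\end{equation}

\emph{Step 2: accurate estimates force information into the record.} Let $0\leq\tau\leq3/4$. Let $E_j$ be the spectral projections of $\hat f(t_\tau)$ for a finite partition of $\mathbb R$, and put $P_j(\theta)=\|E_j\psi_\theta\|^2$. Lemma \ref{lem:resp} gives $P_j'=(E_j\psi_\theta,d_\tau)$. By Bessel's inequality,
\[
\sum_{P_j>0}(P_j')^2/P_j\leq\|\Pi_\tau d_\tau\|^2 .
\]
The Lipschitz curve $\theta\mapsto(\sqrt{P_j(\theta)})_j$ on the unit sphere thus has length at most $\sqrt{\mathcal I(\tau)}$.

Let $P_\pm$ be the laws of $\hat f(t_\tau)$ at $\theta=\pm1$. Their affinity $\mathcal A=\int\sqrt{dP_+dP_-}$ is the infimum of $\sum_j\sqrt{P_j(1)P_j(-1)}$ over finite partitions. Therefore $\arccos\mathcal A\leq\sqrt{\mathcal I(\tau)}$. With $r=r(t_\tau)$, we also have
\[
2r\mathcal A\leq\int\big(|z-r|+|z+r|\big)\sqrt{dP_+dP_-}\leq2\sqrt{\gamma'}.
\]
So $\mathcal A\leq(1+\tau)^{-1/2}$, and
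\begin{equation}\label{eq:info}
\mathcal I(\tau)\geq\arctan^2\sqrt\tau\geq\frac{\tau}{1+2\tau/3}.
\end{equation}
The last step follows by integrating $(1+z^2)^{-1}\geq(1+2z^2/3)^{-3/2}$ over $[0,\sqrt\tau]$.

\emph{Step 3: comparison.} Let $W(\tau)=\frac14+\frac12\tau-\frac29\tau^2$. On $[0,3/4]$ we have $W'\geq1/6$ and
\[
W-(W')^2=\tfrac{17}{18}\tau\big(1-\tfrac49\tau\big)\leq\mathcal I,
\]
by \eqref{eq:info} and the bound $(1-\frac49\tau)(1+\frac23\tau)\leq\frac{25}{24}$. From \eqref{eq:ode} and the arithmetic--geometric mean inequality,
\[
Q'-W'\leq\frac{Q-\mathcal I-(W')^2}{2W'}\leq\frac{Q-W}{2W'}.
\]
Since $Q(0)<W(0)$, Gronwall's inequality gives $Q(3/4)<W(3/4)=1/2$. But \eqref{eq:info} gives $Q(3/4)\geq\mathcal I(3/4)\geq1/2$, a contradiction.
\end{IEEEproof}

For Gaussian faults, nonlinear closed loops gain nothing. Let $f$ be a centered stationary Gaussian process on $\mathbb R$ with continuous paths, independent of the quantum system, and let $\mathbb E$ denote the average over $f$. Let $\Phi_f$ be the set of functions $\phi(t)=\mathbb E[Zf(-t)]$, $t\geq0$, where $Z$ is in the closed linear span of the process and $\mathbb EZ^2\leq1$. Define
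\begin{equation}\label{eq:gG}
\gamma_G(\sigma)=\inf_{H\in\mathcal R_2}\Big\{\mathbb E\big(f(0)-(h*f)(0)\big)^2+\frac{\|H\|_1^2}{\sigma^2}\Big\}.
\end{equation}

\begin{theorem}\label{th:gauss}
For such a fault, $\gamma_G(\sigma)=G(\Phi_f,\sigma)$. For every closed loop and every $T>0$,
\[
\frac1T\int_0^T\!\mathbb E\,\sigma_f^2\,dt\leq\sigma^2\ \Longrightarrow\ \frac1T\int_0^T\!\mathbb E\,e_f\,dt\geq\gamma_G(\sigma).
\]
For each $\epsilon>0$, a stable passive plant with one homodyne detector and a stable time-invariant filter has $\sigma_f\equiv\sigma$ and $\lim_{t\to\infty}\mathbb E\,e_f(t)\leq\gamma_G(\sigma)+\epsilon$.
\end{theorem}
\begin{IEEEproof}
Clipping $\hat f(t)$ to $[-L,L]$ preserves Definition \ref{def:loop} and adds at most $(|f(t)|-L)_+$ to the absolute error. Letting $L\to\infty$ at the end, we may assume that $|\hat f(t)|\leq L$.

Let $\phi\in\Phi_f$ correspond to $Z$, with $\hk\phi<\infty$ and $\phi(0)\geq0$. It suffices to treat $\mathbb EZ^2=1$, since scaling $\phi$ up increases the ratio in \eqref{eq:G}. Let $Z_t$ be the time shift of $Z$ by $t$, and put $\chi(s)=\mathbb E[Z_tf(s)]$. Then $\chi=\phi_t$ on $[0,t]$, and $f=Z_t\chi+f^\perp$ with $f^\perp$ independent of $Z_t$.

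By Lemma \ref{lem:resp}, the bounded function $\theta\mapsto m_{\theta\chi+f^\perp}(t)$ is continuously differentiable. Its derivative at $\theta=Z_t$ is bounded by $L\sup|\phi|\int_0^t\sigma_f$, which has finite expectation. Gaussian integration by parts gives $\mathbb E[Z_tm_f(t)]=\mathbb E\,\partial_{\phi_t}m_f(t)$. Therefore
\begin{align*}
\phi(0)&=\mathbb E\big[Z_t(f(t)-m_f(t))\big]+\mathbb E\,\partial_{\phi_t}m_f(t)\\
&\leq\big(\mathbb E\,e_f(t)-\mathbb E\,V_f(t)\big)^{1/2}+\mathbb E\,\partial_{\phi_t}m_f(t).
\end{align*}
Let $\bar e$ and $\bar V$ be the averages of $\mathbb E\,e_f$ and $\mathbb E\,V_f$ over $[0,T]$. Average the last inequality over $t$, apply Lemma \ref{lem:hankel} to each path, and use the Cauchy--Schwarz inequality for $\mathbb E$. The result is
\[
\phi(0)\leq\sqrt{\bar e-\bar V}+\sigma\hk\phi\sqrt{\bar V}.
\]
As in \eqref{eq:cs}, this gives $\bar e\geq G(\Phi_f,\sigma)$.

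The set $\Phi_f$ is convex, symmetric, uniformly bounded and equicontinuous. It is compact because the unit ball of $Z$ is weakly compact. For this set, $\Delta(h)^2$ is the expectation in \eqref{eq:gG}. Lemma \ref{lem:dual} thus gives $\gamma_G\leq G(\Phi_f,\sigma)$. Lemma \ref{lem:real} gives closed loops with limiting error at most $\gamma_G+\epsilon$. Applying the lower bound to these loops shows that $G(\Phi_f,\sigma)\leq\gamma_G$.
\end{IEEEproof}

\begin{corollary}\label{cor:ou}
Let $f$ be the Ornstein--Uhlenbeck process with spectral density $S(\omega)=\nu/(\omega^2+\lambda^2)$, where $\nu,\lambda>0$. Put $z(\omega)=(\omega^2+\lambda^2)/\Omega^2$, where $\Omega>0$ is the unique solution of
\begin{equation}\label{eq:Omega}
\Omega^2\int_{-\infty}^\infty\big(\sqrt{1+z^2}-z\big)\frac{d\omega}{2\pi}=2\nu\sigma^2 .
\end{equation}
Then
\begin{equation}\label{eq:ou}
\gamma_G=\frac\nu{2\lambda}\Big[1-\exp\Big(-\frac{2\lambda}\pi\int_{-\infty}^\infty\frac{\operatorname{arsinh}z(\omega)}{\omega^2+\lambda^2}\,d\omega\Big)\Big].
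\end{equation}
With $\Gamma$ denoting Euler's function,
\begin{equation}\label{eq:wiener}
\lim_{\lambda\to0}\gamma_G=\Big(\frac{\Gamma(1/4)^8}{12\pi^6}\,\frac{\nu^2}{\sigma^2}\Big)^{1/3}\approx1.373\Big(\frac\nu\sigma\Big)^{2/3}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The left side of \eqref{eq:Omega} increases continuously from $0$ to $\infty$, so $\Omega$ is well defined. In this proof, integrals without a differential are taken against $d\omega/2\pi$. Put $R=\int S=\nu/(2\lambda)$. The cost in \eqref{eq:gG} is
\begin{equation}\label{eq:cost}
R-2RH(\lambda)+\int S|H|^2+\|H\|_1^2/\sigma^2 .
\end{equation}
Let $M_0=\sqrt{1+z^2}-z=e^{-\operatorname{arsinh}z}$, and define
\[
\rho=\exp\Big(\frac1R\int S\log M_0\Big),\quad M=\rho M_0,\quad N=\int M .
\]
Since $M_0+2z=1/M_0$, equation \eqref{eq:Omega} gives
\begin{equation}\label{eq:el}
SM+N/\sigma^2=\rho^2S/M .
\end{equation}
Multiplying by $M$ and integrating yields $\int SM^2+N^2/\sigma^2=\rho^2R$.

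The probability measure $(S/R)\,d\omega/2\pi$ is the Poisson measure of the point $\lambda$. For $H\neq0$ we therefore have $\log|H(\lambda)|\leq R^{-1}\int S\log|H|$, with equality if $H$ has no zeros in the right half-plane \cite{Garnett}. Also $R^{-1}\int S\log M=2\log\rho$. Jensen's inequality and \eqref{eq:el} give
\[
RH(\lambda)\leq\rho^2\int\frac{S|H|}{M}=\int SM|H|+\frac{N\|H\|_1}{\sigma^2}.
\]
Completing squares shows that \eqref{eq:cost} is at least
\[
R(1-\rho^2)+\int S(|H|-M)^2+(\|H\|_1-N)^2/\sigma^2 .
\]
Conversely, $(1+\omega^2)M$ is even, positive and continuous, with a positive limit at infinity. As in the proof of Lemma \ref{lem:real}, there are minimum-phase $K\in\mathcal R_1$ with $|K|^2/M\to1$ uniformly. For $H=K^2$ we get $H(\lambda)\to\rho^2$, and \eqref{eq:cost} tends to $R(1-\rho^2)$. This proves \eqref{eq:ou}.

Let $\ell=\int_0^\infty(1+x^4)^{-1/2}dx=\Gamma(1/4)^2/(4\sqrt\pi)$. Integration by parts gives
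\[
\int_0^\infty\!\big(\sqrt{1+x^4}-x^2\big)dx=\frac{2\ell}3,\quad
\int_0^\infty\!\frac{\operatorname{arsinh}x^2}{x^2}\,dx=2\ell .
\]
As $\lambda\to0$, dominated convergence gives $\Omega^3\to3\pi\nu\sigma^2/\ell$ and $\Omega\gamma_G\to4\nu\ell/\pi$. This is \eqref{eq:wiener}.
\end{IEEEproof}

\begin{remark}
The limit \eqref{eq:wiener} does not follow from the bound of \cite{TWC}, or from any bound that holds for all measurements of the state at a single time. To see this, take one cavity in the vacuum state, with
\[
dp=-ap\,dt-\sqrt{2a}\,dw_p+\sigma f\,dt .
\]
It has $\sigma_f\equiv\sigma$. At any one chosen time $t$, measuring $ap(t)/\sigma$ estimates $f(t)$ with stationary error $\nu/(2a+2\lambda)+a^2/\sigma^2$. For $a^3=\nu\sigma^2/4$ this is less than $1.191\,(\nu/\sigma)^{2/3}$. However, $p$ does not commute with $\zeta$, so these measurements cannot all be recorded in one run without changing the dynamics.
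\end{remark}

\section{Synthesis of near-optimal closed loops}\label{sec:syn}
\subsection{Construction of the plant and the estimator}
\begin{lemma}\label{lem:real}
Let $H\in\mathcal R_2$ and $\sigma,\epsilon>0$. There is a stable, passive, physically realizable plant with one homodyne detector and a stable time-invariant filter such that $\sigma_f\equiv\sigma$,
\[
m_f(t)=\int_0^th(t-s)f(s)\,ds,\quad\lim_{t\to\infty}V_f(t)\leq\frac{\|H\|_1^2}{\sigma^2}+\epsilon .
\]
\end{lemma}
\begin{IEEEproof}
The function $(1+\omega^2)|H(i\omega)|$ is a continuous function of $(1+\omega^2)^{-1}\in[0,1]$. Approximate it uniformly, strictly from above, by a polynomial in that variable. For any $\delta>0$, spectral factorization then gives a minimum-phase $K\in\mathcal R_1$ of relative degree one with
\[
|H|<|K|^2\leq|H|+\delta/(1+\omega^2).
\]
Thus $H/K\in\mathcal R_1$ and $\|K\|_2^2\|H/K\|_2^2\leq(\|H\|_1+\delta)\|H\|_1$. Rescale $K$ so that $\|K\|_2=\sigma$, which leaves this product unchanged.

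Choose a minimal realization $K(s)=c^T(sI-F)^{-1}b$ whose observability Gramian is the identity. Then $F+F^T+cc^T=0$ and $b^Tb=\sigma^2$. In \eqref{eq:plant}, take $B_u=0$, $D=I_2$ and
\begin{align}
A&=F\otimes I_2,&B_w&=-c\otimes I_2,\nonumber\\
C&=c^T\otimes I_2,&B_f&=b\otimes[0\ \ 1]^T.\label{eq:passive}
\end{align}
The conditions \eqref{eq:pr} hold. The plant is passive because its matrices act identically on $q$ and $p$. Start it in the vacuum state. The vector $q$ is not driven by $f$ and keeps covariance $I$, so $\zeta=-b^Tq$ has variance $\sigma^2$.

Measure the output quadrature $y_p$. The transfer function from $f$ to $\dot y_p$ is $K$. The transfer function from $\dot w_p$ to $\dot y_p$ is $1-c^T(sI-F)^{-1}c$, which is all-pass. Passing $\dot y_p$ through $H/K$ gives the stated mean and the limiting variance $\|H/K\|_2^2$. It remains to take $\delta$ small.
\end{IEEEproof}

\begin{remark}
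The estimate can also be used to compensate the fault. Add a port with $B_u=-\delta b\otimes I_2$, replace $F$ by $F-\delta^2bb^T/2$, and apply $u=[0\ \ \hat f/\delta]^T$. The plant is then driven by $f-\hat f$, and $\sigma$ is unchanged. The estimator subtracts the known effect of $u$ from $y_p$, so its error tends to the previous value as $\delta\to0$. We do not restrict the control effort or the order of the plant. In particular, the filter need not have the reduced-order form of \cite{WD}.
\end{remark}

\subsection{Illustrative examples}
Two cascaded cavities already come close to Theorem \ref{th:lin}. In \eqref{eq:passive}, let $a=\sqrt{12\beta\sigma}$ and
\[
F=-a\begin{bmatrix}1&0\\2&1\end{bmatrix},\quad c=\sqrt{2a}\begin{bmatrix}1\\1\end{bmatrix},\quad b=\frac\sigma{\sqrt5}\begin{bmatrix}-1\\2\end{bmatrix}.
\]
Then $K=\sigma\sqrt{2a/5}\,(s+3a)/(s+a)^2$. The filter $K/K(0)^2$ gives $h\geq0$, $\int h=1$ and $\int th=10/(3a)$. The limiting bias is at most $10\beta/(3a)$, and the limiting standard deviation is $5a/(18\sigma)$. The loop therefore achieves $\gamma=50\beta/(27\sigma)$, which is less than $5.4\%$ above $\kappa\beta/\sigma$.

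Next consider the example of \cite{WD}, for which $\gamma=0.001$ is reported. It has $B_f=[0\ \ 1]^T$ and
\begin{gather*}
A=\begin{bmatrix}-1&0\\3&-1\end{bmatrix},\quad B_w=\begin{bmatrix}0&0\\2&-1\end{bmatrix},\\
B_u=\begin{bmatrix}2&1\\4&3\end{bmatrix},\quad C=\begin{bmatrix}-3&1\\4&-2\end{bmatrix}.
\end{gather*}
The values of $\alpha$ and $\beta$ are not given. The fault displayed there reaches amplitude $0.9$ and, on its smooth pieces, slope $0.4$, so we use these values.

Since $B_uJ=-JC^T\neq B_wJ$, the output equation satisfies \eqref{eq:pr} when its noise term is $dv$, and not the printed $dw$. We first make this correction. The effect of $u$ on the output is known and can be subtracted, so we may set $u=0$. Then $\zeta=-x_1$ has limiting variance $5/2$. Theorem \ref{th:lin} and Lemma \ref{lem:kappa} give $\gamma>0.44$ for every linear controller based on homodyne detection.

The printed equations lead to the same conclusion. There $B_f=B_u[-\frac12\ \ 1]^T$, and $v$ enters only through the plant state. A time-invariant estimator with fault response $h$ thus has limiting variance at least $\frac45\|h\|_{L^2}^2$. For $\phi=(0.9-0.4t)_+$, the argument of \eqref{eq:cs} gives
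\[
\gamma\geq\frac{\phi(0)^2}{1+\frac54\|\phi\|_{L^2}^2}>0.46 .
\]
Under either reading, $0.001$ is not a valid error bound over this fault class.

\section{Conclusion}\label{sec:con}
A quantum closed loop cannot both hold the coupling observable arbitrarily still and estimate a scalar time-varying fault arbitrarily well. We have found the exact trade-off for linear closed loops with bounded-rate faults, and for all closed loops with stationary Gaussian faults. Passive plants with homodyne detection approach both limits. Two constants remain undetermined. The number $\kappa$ is characterized by \eqref{eq:kappa} but is located only to within $1.2\%$. For nonlinear closed loops and bounded-rate faults, the optimal value of $\gamma\sigma/\beta$ at large $\alpha$ is shown only to lie between $1$ and $\kappa$.

\begin{thebibliography}{99}
\bibitem{GDP} Q. Gao, D. Dong and I. R. Petersen, ``Fault tolerant quantum filtering and fault detection for quantum systems,'' arXiv:1504.06780.
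\bibitem{Liu} Y. Liu, D. Dong, I. R. Petersen, Q. Gao, S. X. Ding, S. Yokoyama and H. Yonezawa, ``Fault-tolerant coherent $H^\infty$ control for linear quantum systems,'' arXiv:2003.09609.
\bibitem{WD} S. Wang and D. Dong, ``Fault-tolerant control of linear quantum stochastic systems,'' arXiv:1806.02587.
\bibitem{JNP} M. R. James, H. I. Nurdin and I. R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol. 53, pp. 1787--1803, 2008.
\bibitem{YH} N. Yamamoto and S. Hara, ``Relation between fundamental estimation limit and stability in linear quantum systems with imperfect measurement,'' arXiv:0709.3352.
\bibitem{TWC} M. Tsang, H. M. Wiseman and C. M. Caves, ``Fundamental quantum limit to waveform estimation,'' \emph{Phys. Rev. Lett.}, vol. 106, 090401, 2011.
\bibitem{BHW} D. W. Berry, M. J. W. Hall and H. M. Wiseman, ``Stochastic Heisenberg limit: Optimal estimation of a fluctuating phase,'' \emph{Phys. Rev. Lett.}, vol. 111, 113601, 2013.
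\bibitem{RKC} E. Roda-Salichs, J. Ko{\l}ody\'nski and J. Calsamiglia, ``Ultimate limits for tracking stochastic signals with noisy quantum probes,'' arXiv:2612.37266.
\bibitem{CKC} A. Chu, M. Koppenh\"ofer and A. A. Clerk, ``A simple route to Heisenberg-limited sensing beyond weak static signals,'' arXiv:2612.16230.
\bibitem{Clerk} A. A. Clerk, M. H. Devoret, S. M. Girvin, F. Marquardt and R. J. Schoelkopf, ``Introduction to quantum noise, measurement, and amplification,'' \emph{Rev. Mod. Phys.}, vol. 82, pp. 1155--1208, 2010.
\bibitem{JRBG} E. Johannesson, A. Rantzer, B. Bernhardsson and A. Ghulchak, ``Optimal linear joint source-channel coding with delay constraint,'' arXiv:1203.6318.
\bibitem{Donoho} D. L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann. Statist.}, vol. 22, pp. 238--270, 1994.
\bibitem{HC} F. J. Headley and A. Cabot, ``Lossless sequential readout of quantum sensors,'' arXiv:2612.39636.
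\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Springer, 2007.
\bibitem{BvHJ} L. Bouten, R. van Handel and M. R. James, ``An introduction to quantum filtering,'' \emph{SIAM J. Control Optim.}, vol. 46, pp. 2199--2241, 2007.
\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, pp. 42--47, 1953.
\end{thebibliography}
\end{document}
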